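# Sharp Growth of the Bounded-Force Response of P+d Teleoperation with the Number of Slaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, He, Yin, Johansson and Zhang gave conditions under which a P+d teleoperator with one master, $N$ slaves and Round-Robin or Try-Once-Discard scheduling has bounded velocities under bounded forces. This paper determines how the bound depends on $N$. We assume common scalar gains with a fixed damping margin, equal Try-Once-Discard weights, and common inertia and Coriolis bounds. The robots start at rest in formation, and each is subject to an external force of size at most $F$. For small $F$, all speeds are $O(F)$, uniformly in $N$. For large $F$, the speed of a slave is $O(NF^2)$ and that of the master is $O(\sqrt N F^2)$. Both orders are attained above a force level independent of $N$. The first is attained by identical copies of one three-joint model, chosen from the gains, on every admissible network. The second is attained by four-joint slaves whose inertia matrices depend on $N$ and $F$, on every sufficiently fast network.

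## I. Introduction

Single-master-multiple-slaves (SMMS) teleoperation lets one operator command a team of robots and feel the average of their contact forces. Such a team is meant to be enlarged as the task requires. It therefore matters whether a guarantee obtained for a few slaves keeps its size when there are many.

Li *et al.* [1] extended proportional plus damping (P+d) teleoperation [2] to SMMS systems in which one slave transmits at each sampling instant. They obtained linear matrix inequalities (LMIs) for the Round-Robin (RR) and Try-Once-Discard (TOD) protocols. The second claim of both of their main theorems is that bounded external forces give bounded velocities. No estimate of this bound is stated. Adaptive and event-triggered controllers for the same architecture followed in [3], [4].

Bounded forces are usually studied through input-to-state stability (ISS). ISS of a single robot under PD-type control was treated by Angeli [5] and by Nunes and Hsu [6]. Yang *et al.* [7] obtained exponential ISS for one master and one slave by making the gains depend on the velocities. For networks, Besselink and Knorn [8] introduced scalable ISS, in which the bounds do not depend on the number of subsystems. To our knowledge, the dependence on $N$ has not been determined for P+d teleoperation.

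One might expect no dependence at all, since each slave sees only the master and the master sees only an average. We show that this is right for small forces and for constant inertias, and wrong otherwise. The following results hold for common scalar gains with a fixed damping margin, equal TOD weights, and motions starting at rest in formation.

1. Let $c$ be the Coriolis bound of the robots. Slave speeds and position errors are $O(F+cNF^2)$, and the master's speed is $O(F+c\sqrt NF^2)$. All three are $O(F)$ when $cF$ is small (Theorem 4).
2. For any gains there is one three-joint model whose identical copies reach slave speeds and position errors of order $NF^2$. This holds for all $N$ once $F$ exceeds a fixed level (Theorem 5).
3. Above a fixed force level, the master's speed can reach order $\sqrt NF^2$, with the slaves in free motion after a short initial push. Here the slaves depend on $N$ and $F$, within fixed inertia and Coriolis bounds, and the network is sufficiently fast (Theorem 7).

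Thus the bounded-force claim of [1] cannot be strengthened to a scalable one, even over an arbitrarily good network. The contribution is the dependence on $N$. For fixed $N$, a bound quadratic in $F$ follows from standard arguments.

The upper bound uses the TOD contraction of Nešić and Teel [9] and the usual position–momentum cross term [10]. The first construction is a form of the Sommerfeld effect [11], in which a driven rotor stays at one speed while the supplied power goes into vibration. The second passes stored energy through successively larger groups of slaves. It uses inertia matrices that are scalar multiples of the identity, as does the counterexample of Zhao *et al.* [12] on PID regulation.

Section II states the model and bounds the network errors. Section III proves the three results. Section IV treats the two-link arms simulated in [1], and Section V concludes.

**Notations.** $|\cdot|$ is the Euclidean norm, $\mathbb R^2$ is identified with $\mathbb C$, and $\mathrm i$ is the imaginary unit. We fix a smooth nondecreasing function $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The letter $C$ without a subscript is a positive constant that may change from line to line. Neither $C$ nor the constants in $O(\cdot)$ depend on $N$, $F$, time, the sampling instants or the delays.

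## II. Problem Formulation and Preliminaries

Consider the controller of [1] with gains $K_i^p=kI$ and $K_i^d=bI$, where $k,b>0$, and with $N\ge2$ slaves. Let $q_m\in\mathbb R^n$ be the master's position. Let $q_i$ be the position of slave $i$ minus its formation offset $\gamma_i$. The offsets sum to zero and gravity is compensated, so the closed loop is

$$
\begin{aligned}
M_m(q_m)\ddot q_m+C_m(q_m,\dot q_m)\dot q_m+b\dot q_m+\frac kN\sum_{i=1}^N(q_m-\hat q_i)&=f_m,\\
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+b\dot q_i+k(q_i-\hat q_m)&=f_i .
\end{aligned}\tag{1}
$$

Here $\hat q_m,\hat q_i$ are the held samples. The matrices are smooth and have the properties assumed in [1], with constants common to all $j\in\{m,1,\dots,N\}$:

- **P1.** $0<\underline m I\le M_j\le\overline m I$.
- **P2.** $\dot M_j-2C_j$ is skew symmetric.
- **P3.** $|C_j(q,x)y|\le c|x||y|$.
- **P4.** $\dot C_j$ is bounded whenever $\dot q_j$ and $\ddot q_j$ are.

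Samples are taken at $0=s_0<s_1<\cdots\to\infty$, with $s_{l+1}-s_l\le h$. They arrive in order at times $t_l\in[s_l,s_l+\tau]$. At $t_l$, the value $\hat q_m$ becomes $q_m(s_l)$, and $\hat q_i$ becomes $q_i(s_l)$ for one slave $i$. RR chooses the slaves cyclically. TOD chooses a slave that is farthest, at time $s_l$, from the last value it sent; ties are broken by any fixed rule.

Put $\rho=\sqrt{1-1/N}$ and

$$
h_M=h+\tau,\qquad h_S=\begin{cases}Nh+\tau&\text{under RR},\\ h_M/(1-\rho)&\text{under TOD}.\end{cases}
$$

**Assumption 1.** For a fixed $\varepsilon\in(0,1)$, we have $k(h_M+h_S)\le2(1-\varepsilon)b$.

**Remark 2.** Assumption 1 holds for some $\varepsilon$ whenever the LMIs of [1] are feasible for these gains. In the notation of [1], take Schur complements in $\Pi_i<0$, add the two resulting inequalities, and use $R+k^2R^{-1}\ge2kI$. This gives $k(h_M+h_S)<2b$ under RR.

Under TOD, put $\alpha=\rho/(1-\rho)$. Testing $\Omega_i<0$ on vectors $(\alpha x,x)$ gives $G_i>\alpha^2U_i$. The same treatment of $\Sigma_i<0$, summed over $i$, then gives $kh_M(2+\alpha\sqrt{N-1})<2b$. This suffices, because $h_M+h_S=(2+\alpha)h_M$.

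All positions, velocities and held values are zero for $t\le0$. The forces are measurable and are called *$F$-bounded* if $|f_j(t)|\le F$ for all $j$ and $t$. Writing $e_i=q_m-q_i$, we study

$$
\Gamma_m=\sup_t|\dot q_m|,\qquad \Gamma_s=\max_i\sup_t|\dot q_i|,\qquad \Gamma_e=\max_i\sup_t|e_i|.
$$

Let $\tilde q_j=q_j-\hat q_j$. The vectors $q_s,\tilde q_s,e$ stack $q_i,\tilde q_i,e_i$ over the slaves. On an interval $[0,T]$, let $\|x\|_\infty$ be the supremum norm and let $\|x\|_\lambda^2=\int_0^Te^{\lambda t}|x|^2dt$.

**Lemma 3.** Under Assumption 1, for every $T$ and $0\le\lambda\le\varepsilon k/(2b)$,

$$
\|\tilde q_s\|_\infty\le h_S\|\dot q_s\|_\infty,\qquad
\|\tilde q_s\|_\lambda\le\frac{h_S}{1-\varepsilon/2}\|\dot q_s\|_\lambda .
$$

The same bounds hold for $\tilde q_m,\dot q_m$, with $h_M$ in place of $h_S$.

*Proof.* Note that $\lambda h_M\le\lambda h_S\le\varepsilon$. Under RR every held slave sample has age at most $h_S$, so $|\tilde q_s(t)|\le\int_{t-h_S}^t|\dot q_s|$. This gives the first bound. It gives the second with the factor $h_Se^{\lambda h_S/2}\le h_S/(1-\varepsilon/2)$. The master is treated in the same way under either protocol.

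A TOD transmission removes the largest of the $N$ blocks of the error vector, so it multiplies the norm of that vector by at most $\rho$. By iteration, for $t\in[t_l,t_{l+1})$,

$$
|\tilde q_s(t)|\le\sum_{r=0}^{l}\rho^r\int_{I_r(t)}|\dot q_s|,
$$

where $I_0(t)=[t-h_M,t]$ and $I_r(t)=[s_{l-r},s_{l-r+1}]$ for $r\ge1$. The case $l=0$ also covers $t<t_0$.

Each $I_r(t)$ has length at most $h_M$, which gives the first bound. Moreover, $I_r(t)\subset[t-(r+1)h_M,t]$, and almost every point lies in $I_r(t)$ for a set of times $t$ of measure at most $h_M$. By the Cauchy–Schwarz inequality and Fubini's theorem, the weighted gain is at most

$$
\sum_{r\ge0}\rho^rh_Me^{\lambda(r+1)h_M/2}=\frac{h_M}{e^{-\lambda h_M/2}-\rho}\le\frac{h_S}{1-\lambda h_S/2}.\qquad\blacksquare
$$

We call (1) with $\hat q_j=q_j$ the *ideal loop*. Any $C^1$, piecewise smooth motion from rest solves (1) for suitable forces, which are read off from the equations. By Lemma 3, these differ from the forces needed in the ideal loop by at most

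$$
2b\big(\|\dot q_m\|_\infty+N^{-1/2}\|\dot q_s\|_\infty\big).\tag{2}
$$

## III. Analysis of the Forced Response

### A. Upper bounds

**Theorem 4.** Let P1–P3 and Assumption 1 hold. There is a constant $C$, depending only on $k,b,\varepsilon,\underline m,\overline m$, such that under either protocol and all $F$-bounded forces:

1. $\Gamma_s+\Gamma_e\le C(F+cNF^2)$ and $\Gamma_m\le C(F+c\sqrt NF^2)$;
2. if $cF\le1/C$, then $\Gamma_m+\Gamma_s+\Gamma_e\le CF$.

*Proof.* Put $v=(\sqrt N\dot q_m,\dot q_s)$ and

$$
E_i=\tfrac12\dot q_i^TM_i\dot q_i+\tfrac k2|e_i|^2,\qquad
E=\tfrac N2\dot q_m^TM_m\dot q_m+\sum_iE_i,\qquad
X_i=-e_i^TM_i\dot q_i .
$$

By P2,

$$
\dot E\le-b|v|^2-k\sum_i(\dot q_m^T\tilde q_i+\dot q_i^T\tilde q_m)+\sqrt{2N}F|v|.
$$

By Lemma 3, the weighted integral of the middle term is at most

$$
\frac{k(h_M+h_S)}{1-\varepsilon/2}\sqrt N\|\dot q_m\|_\lambda\|\dot q_s\|_\lambda\le(1-\varepsilon/2)\,b\|v\|_\lambda^2 .
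$$

Hence, for $0<\lambda\le\varepsilon k/(2b)$,

$$
\int_0^Te^{\lambda t}\dot E\,dt\le-\frac{\varepsilon b}4\|v\|_\lambda^2+\frac{CNF^2}{\lambda}e^{\lambda T}.\tag{3}
$$

P2 also gives $\frac d{dt}(M_i\dot q_i)=C_i^T\dot q_i-b\dot q_i+ke_i-k\tilde q_m+f_i$. With P1 and P3 this yields

$$
\dot X_i\le-\tfrac k2|e_i|^2+(C+c|e_i|)|\dot q_i|^2+C(|\dot q_m|^2+|\tilde q_m|^2+F^2).\tag{4}
$$

Suppose that $|e_i|\le R$ on $[0,T]$ for all $i$. Set $\lambda=\lambda_1/(1+cR)$ and $V=E+2\lambda\sum_iX_i$, where $\lambda_1$ is a small constant. Since $|X_i|\le CE_i$, we have $E/2\le V\le3E/2$. By (4),

$$
2\lambda\sum_i\dot X_i+\lambda V\le C\lambda_1(|v|^2+N|\tilde q_m|^2+NF^2).
$$

Multiply by $e^{\lambda t}$, integrate, and add (3). For small $\lambda_1$, Lemma 3 shows that the negative term in (3) absorbs the terms in $v$ and $\tilde q_m$. As $V(0)=0$, we obtain

$$
E(T)\le CNF^2(1+cR).\tag{5}
$$

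Let $S=\max_{[0,T]}\sqrt E$. We may take $R=\sqrt{2/k}\,S$ and apply (5) at every time up to $T$. Then $S^2\le CNF^2(1+cS)$, so

$$
S\le C(\sqrt NF+cNF^2).\tag{6}
$$

In particular, solutions exist for all time.

For Claim 2, consider an initial interval on which $c|e_i|\le1$ for all $i$. There (5) and Lemma 3 give $|\dot q_m|+|\tilde q_m|\le CF$. For a single slave,

$$
\dot E_i=-b|\dot q_i|^2+\dot q_i^T(f_i-k\tilde q_m)+ke_i^T\dot q_m .
$$

By (4), for a small constant $\lambda_2$ the function $V_i=E_i+\lambda_2X_i$ is comparable to $E_i$ and satisfies $\dot V_i\le-V_i/C+CF^2$. Thus $|e_i|+|\dot q_i|\le C'F$ on the interval, for a constant $C'$. If $cF<1/C'$, then $c|e_i|$ never reaches $1$. This proves Claim 2.

The bound on $\Gamma_m$ in Claim 1 follows from (6) and $N|\dot q_m|^2\le CE$. If $cF\ge1/C'$, then $\sqrt NF\le C'cNF^2$, and (6) gives the other bound. If $cF<1/C'$, Claim 2 gives it. $\blacksquare$

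For constant inertias, $c=0$, so Claim 2 applies to every $F$.

### B. Lower bound at a slave

Let $q=(z,\theta)\in\mathbb R^2\times\mathbb R$, $\mu=k/(15b^2)$ and $\kappa=\mu/\sqrt2$. Define

$$
M(q)^{-1}=\begin{bmatrix}\mu-\kappa\cos2\theta&-\kappa\sin2\theta&0\\-\kappa\sin2\theta&\mu+\kappa\cos2\theta&0\\0&0&1\end{bmatrix}.\tag{7}
$$

This inertia is positive definite, analytic and periodic. With the Coriolis matrix formed from its Christoffel symbols, it satisfies P1–P4.

**Theorem 5.** Let the master and all slaves have the inertia (7). There is a constant $C=C(k,b)$ with the following property. Take any $N\ge2$, any $F\ge C$, either protocol, and any sampling instants and delays satisfying Assumption 1. Then some $F$-bounded forces give

$$
\Gamma_e\ge NF^2/C\qquad\text{and}\qquad\Gamma_s\ge NF^2/C .
$$

*Proof.* An offset shifts $\theta$, which amounts to rotating the $z$-plane of that slave. No estimate below depends on the relative orientation of these planes, so we take $\gamma_i=0$.

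Let $p\in\mathbb C$ be the momentum conjugate to $z$. A robot whose spring is attached to a reference $(r_z,r_\theta)$ obeys

$$
\begin{aligned}
&\dot z=\mu p-\kappa e^{2\mathrm i\theta}\bar p,\qquad \dot p+b\dot z+k(z-r_z)=f_z,\\
&\ddot\theta+b\dot\theta+k(\theta-r_\theta)=\kappa\operatorname{Im}(p^2e^{-2\mathrm i\theta})+f_\theta .
\end{aligned}\tag{8}
$$

Put

$$
\omega=\frac k{3b},\qquad P_0=\Big(\frac{\sqrt2}\kappa\Big)^{1/2}e^{-3\pi\mathrm i/8},\qquad Z_0=\frac{-\mathrm i\omega P_0}{k+\mathrm ib\omega}.
$$

Then

$$
\mathrm i\omega Z_0=\mu P_0-\kappa\bar P_0=\tfrac\mu2(3-\mathrm i)P_0,\qquad \kappa P_0^2=-1-\mathrm i.\tag{9}
$$

Hence, when $\theta=\omega t$ and $r_z=f_z=0$, the pair $(z,p)=a(Z_0,P_0)e^{\mathrm i\omega t}$ solves the first line of (8) for every real $a$. It exerts the torque $-a^2$ on $\theta$. The robot can therefore resist an arbitrarily large pull while advancing only at the speed $\omega$.

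Let $D=NB^2$, with $B$ large. We construct a motion that needs forces $O(B)$ and has $\Gamma_e,\Gamma_s\ge D/C$. Taking $B=F/C$ then proves the theorem.

*Step 1: stretching one spring.* Set $a=\sqrt D\,\eta(t/D)$ and $\theta_m=\omega t+a^2/k$, so that $\omega\le\dot\theta_m\le C$. Prescribe

$$
q_1=(aZ_0e^{\mathrm i\omega t},\,\omega t),\qquad q_i=(0,\theta_m)\quad(i\ge2),
$$

$$
q_m=\Big(\frac a{\sqrt N}\,\frac{\mu\bar P_0-\kappa P_0}{\mathrm i\dot\theta_m}\,e^{\mathrm i\theta_m},\ \theta_m\Big).
$$

To start from rest, multiply all these trajectories by $\eta(t)$. This affects only $[0,1]$, where they and their first two derivatives are $O(1)$.

The first two derivatives of $a$ and $a/\dot\theta_m$ are $O(D^{-1/2})$. For $t\ge1$ it follows that

$$
p_1=\big(aP_0+O(D^{-1/2})\big)e^{\mathrm i\omega t},\qquad
p_m=N^{-1/2}\big(a\bar P_0+O(D^{-1/2})\big)e^{\mathrm i\theta_m},
$$

and the derivatives of the remainders obey the same bounds. By (9), the inertial torque in (8) is $-a^2+O(1)$ for slave 1 and $a^2/N+O(1)$ for the master. In the ideal loop these cancel the spring torques, so every $f_\theta$ is $O(1)$.

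Also, $\dot p_1+b\dot z_1+kz_1=O(1)$. All other terms in the $z$-equations are $O(B)$. Since $|\dot q_m|=O(B)$ and $|\dot q_s|=O(\sqrt D)$, the correction (2) is $O(B)$ too. For $t\ge D$ we have $|e_1|\ge D/k$.

*Step 2: leaving the balanced motion.* Let $T_1=D+1$. On $[D,T_1]$, add $\alpha(t-T_1)\eta(t-D)$ to $\theta_1$. Here $\alpha\in(0,1]$ is so small that the ideal forces change by at most $1$.

After $T_1$, keep the other robots on their prescribed trajectories. Let slave 1 follow the solution of (8) with zero force and reference $r=(0,\omega t+(D+b\omega)/k)$. In the ideal loop this needs the force $k(r-q_m)=O(B)$. Write

$$
\theta_1=\omega t+\delta,\qquad (z_1,p_1)=\sqrt D\,(Z,P)e^{\mathrm i\omega t},\qquad\Delta=|Z-Z_0|+|P-P_0|.
$$

At $T_1$ we have $\delta=\Delta=0$ and $\dot\delta=\alpha$. Equations (8) and (9) give

$$
|\dot Z|+|\dot P|\le C(\Delta+|\delta|),\qquad
\ddot\delta+b\dot\delta+k\delta=D\big[U'(\delta)+O(\Delta+\Delta^2)\big],\tag{10}
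$$

where $U(\delta)=\delta-\frac12\sin2\delta+\sin^2\delta$.

Fix $\delta_1>0$, to be chosen in Step 3. Constants in the present step may depend on it. On $[0,\delta_1]$ we have $U(\delta)\ge\delta^2/C$. Consider the maximal time interval starting at $T_1$ on which

$$
\delta\le\delta_1,\qquad\dot\delta>0,\qquad\dot\delta^2\ge DU(\delta),\qquad\Delta\le\delta.\tag{11}
$$

It has positive length, because $\Delta$ vanishes to second order at $T_1$.

On this interval $\delta\le C\dot\delta/\sqrt D$. Integrating the first inequality of (10) gives $\Delta\le C\delta/\sqrt D$. Therefore

$$
\ddot\delta+b\dot\delta=DU'(\delta)+O(\sqrt D\,\delta).
$$

Multiply by $\dot\delta$ and integrate. This first gives $\dot\delta\le\alpha+C\sqrt D\delta$. It then gives, for large $D$,

$$
\tfrac12\dot\delta^2\ge\tfrac12\alpha^2+DU(\delta)-b\alpha\delta-C\sqrt D\delta^2\ge\tfrac14\alpha^2+\tfrac12DU(\delta).
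$$

So the last three conditions in (11) cannot fail first, and $\delta$ reaches $\delta_1$ at a finite time $T_2$. Until then $|\dot q_1|=O(\sqrt D)$, and $q_1$ is within $O(\sqrt D)$ of its trajectory in Step 1. All forces, including the correction (2), remain $O(B)$. For large $D$, at $T_2$ we have

$$
\Delta\le1,\qquad\delta_1\le\sqrt D,\qquad\dot\theta_1>0,\qquad\dot\theta_1^2\ge(\delta_1-\tfrac12)D.\tag{12}
$$

*Step 3: release.* Set all forces to zero after $T_2$, and let $s=t-T_2\in[0,1]$. Suppose that $\Gamma_s\le\beta D$, where $\beta\le1$. By (12), the constants in this step are independent of $\delta_1$ and $\beta$.

By Lemma 3, the master's reference $N^{-1}\sum_i\hat q_i$ stays within $CD$ of $q_m(T_2)$. Hence

$$
E_m=\tfrac12\dot q_m^TM\dot q_m+\tfrac k2|q_m-q_m(T_2)|^2
$$

satisfies $\dot E_m\le CD\sqrt{E_m}$, and so $|\dot q_m|\le C(\sqrt D+Ds)$. The value $\hat q_m$ has age at most $2b/k$. Consequently

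$$
\big|\hat q_m-\big(0,\theta_1(T_2)+D/k\big)\big|\le C(\sqrt D+Ds^2).
$$

The first line of (8) is linear in $(z,p)$ with bounded coefficients. Thus $|p_1|+|\dot p_1|\le C(\sqrt D+Ds^2)$. The second line gives

$$
\frac d{dt}\Big[\tfrac12\dot\theta_1^2-\tfrac\kappa2\operatorname{Re}(p_1^2e^{-2\mathrm i\theta_1})\Big]
=\dot\theta_1\big[k(\hat\theta_m-\theta_1)-b\dot\theta_1\big]+O(|p_1||\dot p_1|).
$$

For small constants $s_0,\beta$ and large $D$, the bracket on the right is at least $D/2$ on $[0,s_0]$. As long as $\dot\theta_1\ge0$, integration yields

$$
\dot\theta_1^2\ge(\delta_1-C)D+D\big(\theta_1-\theta_1(T_2)\big)-CD^2s^4.\tag{13}
$$

Choose $\delta_1>C$, and reduce $s_0$ so that $Cs_0^2\le1/16$. We claim that $\dot\theta_1>Ds/4$ on $[0,s_0]$. At a first time of equality we would have $\theta_1-\theta_1(T_2)\ge Ds^2/8$. Then (13) would give $\dot\theta_1^2>D^2s^2/16$, which is impossible.

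The claim contradicts $\Gamma_s\le\beta D$ once also $\beta\le s_0/4$. Hence $\Gamma_s>\beta D$. $\blacksquare$

### C. Lower bound at the master

The spring in Theorem 5 stores energy of order $N^2F^4$. Its pull on the master is divided by $N$, so it is only of order $F^2$. To accelerate the master, we spread a fixed fraction of this energy over order $N$ springs. The following lemma lets a robot move like a bead on a frictionless wire.

**Lemma 6.** Let $q:[0,T]\to\mathbb R^n$ be smooth. Suppose that its first coordinate is nondecreasing and has positive derivative on $[1,T]$. Let $G:[0,T]\to\mathbb R^n$ be smooth and zero on $[0,1]$, with $G^T\dot q=0$ and $|G|\le\Lambda|\dot q|^2$ for some $\Lambda>0$. Then there is a smooth inertia matrix satisfying P1–P4 with $\underline m=\frac12$, $\overline m=\frac32$ and $c=9\Lambda$, for which the inertial and Coriolis terms along $q$ sum to $\ddot q-G$.

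*Proof.* Write points of $\mathbb R^n$ as $(y,\xi)\in\mathbb R\times\mathbb R^{n-1}$. For $t\ge1$ the curve is a graph $\xi=\Upsilon(y)$. Let $a(y)$ consist of the last $n-1$ components of $2G/|\dot q|^2$, and put

$$
\psi_0(y,\xi)=a(y)^T(\xi-\Upsilon(y)).
$$

Extend $\psi_0$ by zero to smaller $y$ and smoothly to larger $y$. It vanishes on the whole curve. Its gradient there is zero for $t\le1$. For $t\ge1$ the gradient is $2G/|\dot q|^2$, because $G^T\dot q=0$.

Thus $|\nabla\psi_0|<4\Lambda$ on a neighborhood of the curve. Choose a smooth $\phi:\mathbb R^n\to[0,1]$, compactly supported in that neighborhood and equal to $1$ near the curve. For small $\alpha>0$, the function $\psi=\alpha\phi\sin(\psi_0/\alpha)$ satisfies $|\psi|\le\frac12$ and $|\nabla\psi|\le6\Lambda$. It has the same value and gradient as $\psi_0$ on the curve.

Take the inertia $(1+\psi)I$. At velocity $x$, its Coriolis matrix is

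$$
\tfrac12\big[(x^T\nabla\psi)I+x\nabla\psi^T-\nabla\psi\,x^T\big].
$$

P1–P3 follow directly, and P4 holds because $\psi$ has compact support. Along the curve, the inertial and Coriolis terms sum to $\ddot q-\frac12|\dot q|^2\nabla\psi=\ddot q-G$. $\blacksquare$

**Theorem 7.** There are constants $c$ and $C$, depending only on $k,b$, with the following property. For every $N\ge2$ and $F\ge C$, there exist

- four-joint robots satisfying P1–P4 with $M_m=I$, $\underline m=\frac12$, $\overline m=\frac32$ and this $c$, and
- $F$-bounded forces with $f_1=\dots=f_N=0$ for $t\ge3$,

such that $\Gamma_m\ge\sqrt NF^2/C$ under either protocol whenever $h+\tau$ is sufficiently small. The threshold for $h+\tau$ may depend on $N$ and $F$.

*Proof.* Write $q=(y,\zeta,z)\in\mathbb R\times\mathbb R\times\mathbb C$ and $Y=(y,\zeta)$. The team travels along $y$ and stores energy along $\zeta$. Each slave also circles in $z$ fast enough for Lemma 6 to apply. Steps 1–4 concern the ideal loop.

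*Step 1: passing the energy on.* Form groups $j=0,\dots,J$ of $n_j=2\cdot4^j$ slaves, with $J$ as large as possible. Then $N/11\le4^J\le N/2$. Some slaves may be left over.

For a stage variable $\sigma\in[-4,J+\frac14]$, define

$$
u=u_02^{\sigma/2},\qquad v=v_02^{\sigma/4},\qquad R=Nu_0^22^{-\sigma},\qquad\dot\sigma=\frac vR,\qquad\sigma(0)=-4 .
$$

Here $v_0\ge2$ is a constant fixed below, and $u_0\ge v_0^2$ is large. On the whole range,

$$
1\le v^2\le u,\qquad u^2\le R,\qquad4^\sigma R=Nu^2,\qquad\dot\sigma\le u^{-3/2}\le\tfrac18.\tag{14}
$$

Choose a smooth $\chi\ge0$, supported in $[-\frac34,\frac34]$, with $\sum_{j\in\mathbb Z}\chi(\sigma-j)^2=1$. Then $\chi=1$ on $[-\frac14,\frac14]$. For a slave $i$ in group $j$, set

$$
p_i=\frac{2b}ku^2+R\,\chi\Big(\frac{\sigma-j}4\Big),\qquad\zeta_i=\pm\frac{A\,\chi(\sigma-j)}{\sqrt{n_j}},
$$

with each sign taken by half of the group. For a leftover slave, set $p_i=2bu^2/k$ and $\zeta_i=0$. The amplitude $A$ is defined by

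$$
A\dot A=-\sum_ip_i-\frac Nku(\dot u+bu),\qquad A|_{t=0}=A_0:=Nu_0^2.\tag{15}
$$

Write $O^*(H)$ for a function that is $O(H)$ together with each of its $\sigma$-derivatives. By (14), $\sum_ip_i=O^*(Nu^2)$. Since $Nu^2R=A_0^2$, equation (15) gives

$$
\frac{d(A^2)}{d\sigma}=O^*(A_0^2/v),
$$

with constants independent of $v_0$. Now $\int_{-4}^\infty d\sigma/v=O(1/v_0)$. We can therefore fix $v_0$ so that, however many groups there are,

$$
A_0/2\le A\le A_0,\qquad dA/d\sigma=O^*(A_0/v).\tag{16}
$$

Define the lags and positions by

$$
d_i=\frac{\zeta_i\dot\zeta_i+p_i}u,\qquad y_i=y_m-d_i,\qquad q_m=(y_m,0,0),\qquad\dot y_m=u .
$$

All $d_i(0)$ are equal, and we choose $y_m(0)$ so that $y_i(0)=0$.

Put $\Theta=\sum_{j=0}^J\chi(\sigma-j)^2$, so that $\sum_i\zeta_i^2=A^2\Theta$. By (15), the force needed at the master along $y$ is

$$
\dot u+bu+\frac kN\sum_id_i=\frac k{2Nu}\frac d{dt}\big[A^2(\Theta-1)\big].
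$$

It is $O(uv)=O(u_0)$ for $\sigma\le0$, and zero afterwards. No force is needed at the master along $\zeta$, because $\sum_i\zeta_i=0$.

*Step 2: the power available to each slave.* Define

$$
g_i=-\big[\ddot Y_i+b\dot Y_i+k(Y_i-Y_m)\big],\qquad P_i=g_i^T\dot Y_i .
$$

From (14) and (16), we have $\zeta_i,p_i=O^*(R)$, $\dot\zeta_i=O^*(v)$ and $d_i=O^*(Rv/u)$. Each time derivative contributes a factor $v/R$. Hence $\dot p_i=O(v)$, while $\dot d_i,\ddot d_i,\ddot\zeta_i,\dot u$ are $O(1)$.

Wherever $\zeta_i\ne0$, we have $p_i\ge R$. Thus $|\zeta_i|\le Cp_i$ and $|d_i|\le Cp_iu^{-1/2}$. It follows that

$$
g_i=\big(kd_i-bu+O(1),\ -k\zeta_i+O(v)\big),\qquad\dot Y_i=\big(u+O(1),\ \dot\zeta_i\big).
$$

By the definition of $d_i$, the terms in $\zeta_i\dot\zeta_i$ cancel in the product, leaving

$$
P_i=kp_i-bu^2+O(p_iu^{-1/2}).
$$

Since $bu^2\le kp_i/2$, for large $u_0$ we obtain

$$
P_i\ge kp_i/3,\qquad|g_i|\le Cp_i,\qquad\dot y_i\ge u/2.\tag{17}
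$$

*Step 3: accelerating the master.* Let $t_*$ be the time at which $\sigma=J$, and let $R_*=Nu_0^22^{-J}\ge\sqrt Nu_0^2$. The construction ends at $T=t_*+1$, after which all forces are zero.

On $[t_*,T]$, only group $J$ has $\zeta_i\ne0$. By (16), in that group $|\zeta_i|\ge R_*/3$ and $\dot\zeta_i=O(1)$. On this interval $u^2$ and all $p_i$ are comparable to $R_*$.

For the $4^J$ slaves with $\zeta_i>0$, subtract $\beta R_*\eta(t-t_*)$ from $\zeta_i$, where $\beta>0$ is a small constant. Keep all $y_i$ and $p_i$ unchanged. Let the master respond freely along $\zeta$:

$$
\ddot\zeta_m+b\dot\zeta_m+k\zeta_m=-k\frac{4^J}N\beta R_*\,\eta(t-t_*).
$$

The solution is $4^J\beta R_*/N$ times a fixed nonconstant function of $t-t_*$. Therefore

$$
|\zeta_m|\le C\beta R_*,\qquad\max_{[t_*,T]}|\dot\zeta_m|\ge\beta R_*/C.\tag{18}
$$

This modification changes the second component of each $g_i$ by $O(\beta R_*)$. Against the original velocity $\dot\zeta_i=O(1)$, it changes $P_i$ by $O(\beta R_*)$. For a modified slave, that component of $g_i$ remains negative when $\beta$ is small. Its additional velocity $-\beta R_*\dot\eta$ then contributes nonnegative power. So $\beta$ can be fixed such that (17) still holds, with $kp_i/4$ in place of $kp_i/3$.

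*Step 4: choosing the robots.* Let $z_i=e^{\mathrm i\phi_i}$, where $\phi_i(0)=0$ and $w_i=\dot\phi_i>0$ is determined by

$$
\tfrac12\frac d{dt}w_i^2+bw_i^2=\eta(t-2)P_i,\qquad w_i(0)=1.\tag{19}
$$

Keeping $z_m=0$ needs a force of size at most $k$. To start from rest, multiply all trajectories by $\eta(t)$. On $[0,2]$, all positions, velocities and accelerations are then $O(u_0)$. Hence $f_m=O(u_0)$ throughout.

Let $\Phi_i=\ddot q_i+b\dot q_i+k(q_i-q_m)$. For $t\ge1$,

$$
\Phi_i=\Big(-g_i,\ \big[k-w_i^2+\mathrm i\,\eta(t-2)P_i/w_i\big]z_i\Big),\qquad
\Phi_i^T\dot q_i=\big(\eta(t-2)-1\big)P_i.\tag{20}
$$

We check that $|\Phi_i|\le C|\dot q_i|^2$ for $t\ge1$, using $|\dot q_i|^2\ge w_i^2+u^2/4$.

On $[1,4]$ we have $\sigma\le-3$, so $p_i=2bu^2/k$. Thus $|g_i|+P_i\le Cu^2$, while $w_i\ge e^{-4b}$. The bound follows from (20).

For $t\ge4$, integrate (19) over $[t-1,t]$. Since $\dot p_i=O(v)$ and $p_i\ge2bu^2/k$, this gives $w_i^2\ge p_i/C$. Hence $|g_i|\le Cw_i^2$ and $P_i/w_i\le Cw_i|\dot q_i|$. The bound again follows from (20).

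Let $\Phi_i^\perp$ be the component of $\Phi_i$ orthogonal to $\dot q_i$. Apply Lemma 6 with $G_i=\eta(t-1)\Phi_i^\perp$. This gives an inertia for slave $i$, with $c$ depending only on $k,b$, for which the required external force is $f_i=\Phi_i-G_i$.

On $[0,2]$, we have $|f_i|\le|\Phi_i|=O(u_0)$. On $[2,3]$, equation (20) gives $|f_i|\le P_i/|\dot q_i|=O(u_0)$. For $t\ge3$ it gives $f_i=0$. Taking $u_0=F/C$, inequality (18) proves the assertion for the ideal loop.

*Step 5: adding the network.* Apply the same forces in (1), with $h+\tau$ so small that Assumption 1 holds for $\varepsilon=\frac12$. Theorem 4 bounds the speeds uniformly over these networks. By Lemma 3, all $\tilde q_j$ tend uniformly to zero as $h+\tau\to0$. These errors enter the ideal loop as additional forces. By Gronwall's inequality, positions and velocities converge on $[0,T]$ to those of the ideal loop. At least half of the lower bound in (18) is therefore retained. $\blacksquare$

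**Remark 8.** Replacing $M_j(q)$ by $M_j(\alpha q)$ multiplies $c$ by $\alpha$ and divides all motions and forces by $\alpha$. So the factor $c$ in Theorem 4 is also sharp when $cF$ is large. The second derivatives of the inertias in Theorem 7 are bounded for each robot, as P4 requires, but no bound uniform in $N$ and $F$ is claimed.

**Remark 9.** When $M_m=I$, the coupling force $\frac kN\sum_i(q_m-\hat q_i)$ has supremum at least $b\Gamma_m-F$. In Theorem 7 it therefore reaches order $\sqrt NF^2$, although the mean environment force never exceeds $F$. The steady-state force tracking of [1] thus has no transient counterpart that is uniform in $N$.

## IV. Example

The robots of Section III belong to the class considered in [1], but we do not claim that they are serial arms. A dependence on $N$ also occurs for the planar two-link arms simulated there. With $q=(\varphi,\theta)$, their inertia is

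$$
M(q)=\begin{bmatrix}a_1+2a_2\cos\theta&a_3+a_2\cos\theta\\ a_3+a_2\cos\theta&a_3\end{bmatrix},\qquad(a_1,a_2,a_3)=(0.42,\,0.075,\,0.045).
$$

**Proposition 10.** Let all robots be these arms, and let Assumption 1 hold. There is a constant $C=C(k,b)$ such that, for all $N\ge2$ and $F\ge C$ and under either protocol, some $F$-bounded forces give $\Gamma_e\ge\min\{F^2,NF\}/C$.

*Proof.* Every nontrivial free homotopy class on a compact Riemannian manifold contains a closed geodesic [13, Ch. 12]. Apply this to the class $(1,1)$ on the torus with metric $M$. We obtain an unforced motion $g(s)=(s,s)+O(1)$ of the arm, with bounded derivative.

For large $\Omega$, put $S(t)=\Omega\int_0^t\eta$. Let the master and slaves $2,\dots,N$ follow $g(S(t))$. Their inertial and Coriolis terms sum to $\ddot S\,Mg'(S)=O(\Omega)$. Let slave 1 follow $(S,\vartheta)$, where

$$
\vartheta=\arcsin\frac{kS}{a_2\Omega^2},\qquad\text{as long as}\quad kS\le\min\{a_2\Omega^2/2,\ N\Omega\}.
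$$

The starting configurations are needed only modulo $2\pi$. Whatever the offsets, a preliminary motion with forces $O(1)$ reaches them, and the offsets change the spring forces by $O(1)$.

We have $\dot\vartheta,\ddot\vartheta=O(1/\Omega)$. All inertial and Coriolis terms of slave 1 are therefore $O(\Omega)$, except the elbow term $a_2\dot S^2\sin\vartheta=kS+O(\Omega)$. This term cancels the spring term $-kS+O(1)$.

The master's additional load is $kS/N\le\Omega$. All speeds are $O(\Omega)$, so the damping forces and the correction (2) are $O(\Omega)$. Finally, $|e_1|\ge S-O(1)$. Take $\Omega=F/C$. $\blacksquare$

For $F\ge\max\{N,C\}$, the worst-case ratio $\Gamma_e/F$ for these arms is thus at least of order $N$. For constant inertias, Theorem 4 bounds it independently of $N$.

## V. Conclusion

For P+d teleoperation from rest, with common scalar gains and a fixed damping margin, the worst-case response to bounded forces has two regimes. Below a fixed force level it is bounded independently of the team size. Above another fixed level, the worst case over robots with common inertia and Coriolis bounds is of order $NF^2$ at a slave and $\sqrt NF^2$ at the master. Faster sampling does not remove this growth, and neither does switching between RR and TOD.

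Two questions remain open. One is whether a single robot model attains the order $\sqrt N$ at the master for all $N$. The other is whether serial arms can show unbounded growth in $N$ at a fixed force level.
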